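\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\Iso}{Iso}
\DeclareMathOperator{\osc}{osc}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{What Quantile Distortion Computes: A Hamilton--Jacobi Limit for Pessimistic Distributional Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{What Quantile Distortion Computes}
\institute{}
\maketitle

\begin{abstract}
Quantile distortion lowers each quantile of a distributional critic by its own amount at every Bellman backup. It was proposed as an improvement on uniform pessimism in offline reinforcement learning, but the known bounds do not tell one shape of distortion from another. We determine its fixed point at long horizons, for every finite Markov decision process and every continuous distortion. When the number of atoms $M$ is proportional to the horizon $H$, the normalized critic converges to the unique solution of a Hamilton--Jacobi equation in the quantile level, with a nonlocal condition on its flat pieces. When $M\gg H$, the limit is an isotonic regression. We solve the equation explicitly for uniform pessimism, which includes ordinary quantile temporal-difference learning. We also characterize the shapes that give correct values in every model. Uniform pessimism fails, and so does extra pessimism in both tails, whereas a linear tilt succeeds. For control in mixing or deterministic models, a tilt needs $O(1/\varepsilon)$ atoms for accuracy $\varepsilon H$, where uniform pessimism needs $\Omega(H/\varepsilon)$.
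\end{abstract}

\section{Introduction}

Distributional reinforcement learning (RL) estimates the law of the return \cite{BDM17}, often by $M$ of its quantiles \cite{DRBM18}. When only logged data are available, the estimate is made pessimistic by subtracting a penalty at each backup \cite{JYW21}. CODAC \cite{MJB21} subtracts the same amount from all quantiles of a state-action pair. Iwaki and Osogami \cite{IO26} let the amount $\phi$ depend on the quantile level, and call this \emph{quantile distortion}. They argue that both tails deserve a larger penalty, and report an improvement over CODAC with $M=32$.

A distortion is applied about $H=1/(1-\gamma)$ times, and the quantiles are mixed between applications. Its cumulative effect is therefore not obvious. The fixed point theorem of \cite{IO26} places it roughly between $H\inf\phi$ and $H\sup\phi$. This leaves open what becomes of the shape of $\phi$, and whether any shape is better than a constant.

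The fixed point is not well understood even without distortion. Rowland et al.\ \cite{RMA24,RTL23} bound its value error by $H^2/(2M)$ for rewards in $[0,1]$. This says little when $M$ is comparable to $H$, as it is for a few dozen atoms and $\gamma=0.99$. Recent statistical analyses \cite{CPZ26,CZ26} study how well the fixed point can be estimated at a fixed discount.

Our main contribution is the exact limit of the fixed point as $H\to\infty$ with $M/H\to\lambda\in(0,\infty]$ (Theorem~\ref{thm:limit}). It needs no assumption on densities or mixing. With unlimited atoms, only a monotone regression of the penalty survives, so extra pessimism in the upper tail turns into uniform pessimism over a range of quantiles. With finite $\lambda$, the quantile projection has an effect of the same order as the distortion. Under uniform pessimism it spreads the critic over a range of order $H$, according to a law that we give in closed form (Theorem~\ref{thm:uniform}).

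The limit tells us which shapes remove this error. Theorem~\ref{thm:shape} gives a necessary and sufficient condition, which supports half of the hypothesis of \cite{IO26}. The highest quantiles must be penalized more than the average, but the lowest ones must be penalized \emph{less}. This is reminiscent of truncated quantile critics \cite{KSGV20}, which discard the top atoms. Theorem~\ref{thm:control} turns the finding into a separation by a factor $H$ between non-uniform and uniform pessimism in control.

Our methods come from outside RL. We use the convergence argument for monotone schemes \cite{BS91}, perturbed test functions \cite{Eva89}, and doubling of variables \cite{CIL92}. Hamilton--Jacobi limits are known for chains of particles \cite{FIM09} and for some distributional recursions \cite{ABL22}, and nonlocal conditions on flat pieces occur in crystalline curvature flow \cite{GG98}. Without projection, a distortion is a step of Brenier's transport-collapse scheme \cite{Bre84}, and our isotonic limit parallels the clustering of particles with rank-based drifts \cite{JR14}. To our knowledge, the limit equation for quantile critics and its consequences are new.

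\section{Preliminary}

\subsection{Distributional Reinforcement Learning}

Fix a finite Markov decision process (MDP) with bounded rewards, and a stationary policy. We write $x=(s,a)$ for a state-action pair. Given $x$, the reward and the next pair $(R,X')$ may have any joint law. Let $P$ be the transition matrix on pairs, let $r(x)=\E_x[R]$, and let $H=1/(1-\gamma)$. A recurrent class of $P$ has a stationary law $\mu$ and a \emph{gain} $g=\sum_x\mu(x)r(x)$. By the ergodic theorem, the normalized return $H^{-1}\sum_t\gamma^tR_t$ converges almost surely, as $H\to\infty$, to the gain of the class that the chain enters.

Quantiles are $F_Y^{-1}(\tau)=\inf\{z:F_Y(z)\ge\tau\}$. A critic has atoms $\theta(x,m)$ at the levels $\tau_m=(m-\frac12)/M$, for $m=1,\dots,M$. Their average is its \emph{value estimate}. We also regard $\theta(x,\cdot)$ as a step function on $(0,1)$ with $M$ equal cells, and write $[\tau]$ for the midpoint of the cell containing $\tau$. The estimated return is $\theta(x,U)$, where $U$ is uniform on $(0,1)$ and independent of everything else. We allow $M=\infty$, which means $[\tau]=\tau$. For a bounded monotone function $f$, with $\osc f=\sup f-\inf f$, summing over half-cells gives
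\begin{equation}\label{eq:mid}
\int_0^1\bigl|f([\tau])-f(\tau)\bigr|\dd\tau\le\frac{\osc f}{2M}.
\end{equation}

\subsection{Offline Reinforcement Learning and Distortion}

The MDP above may be the true one or the empirical MDP of a dataset, with any convention at unvisited pairs. A \emph{distortion} is a function $\phi(x,\tau)$ that is continuous in $\tau\in[0,1]$. Distorted distributional evaluation (DDE) \cite{IO26} iterates
\begin{equation}\label{eq:T}
(T\theta)(x,\tau)=F_{Y}^{-1}([\tau])-\phi(x,[\tau]),\qquad Y=R+\gamma\,\theta(X',U)\ \text{ given }x.
\end{equation}
In the notation of \cite{IO26}, this is $\Pi_{w_1}\mathcal Q_\phi\mathcal T^\pi$ for finite $M$ and $\mathcal Q_\phi\mathcal T^\pi$ for $M=\infty$. The distorted atoms may cross, which causes no ambiguity because $Y$ depends only on their law.

The operator $T$ is monotone, and $T(\theta+z)=T\theta+\gamma z$ for constants $z$. Hence it is a $\gamma$-contraction in the supremum norm. From now on, $\theta$ denotes its fixed point. It satisfies $\|\theta\|_\infty\le H(\|R\|_\infty+\|\phi\|_\infty)$.

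\emph{Uniform pessimism} is the case $\phi(x,\tau)=c(x)$. It is the same as running undistorted quantile dynamic programming \cite{RMA24} on the penalized rewards $R-c(x)$.

\section{Distorted Evaluation at Long Horizons}

\subsection{The Limit of the Fixed Point}

We first identify the equation that governs $\theta/H$. All proofs are in Appendix~\ref{app}.

Suppose that the atoms near index $m$ are equally spaced at distance $\ell$. Adding a bounded random variable $Y$ and projecting then moves atom $m$ by
\begin{equation}\label{eq:med}
\med_\ell(Y)=\min\Bigl\{z:\ \E\Bigl\lfloor\frac{z-Y}{\ell}\Bigr\rfloor\ge-\frac12\Bigr\}.
\end{equation}
We call this the \emph{lattice median}, and we put $\med_0(Y)=\E[Y]$. It lies within $\ell/2$ of the mean, and it equals the median $F_Y^{-1}(\frac12)$ once $\ell$ exceeds the range of $Y$. In between it need not be monotone in $\ell$. Replacing the expectation by $\med_\ell$ in the average-reward Bellman equation defines our Hamiltonian.

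\begin{lemma}[Effective Gain]\label{lem:cell}
Fix a recurrent class. For each $\tau\in[0,1]$ and $\ell\ge0$, there is a unique number $G(\tau,\ell)$ for which some function $h$ on the class satisfies
\begin{equation}\label{eq:cell}
G(\tau,\ell)+h(x)=\med_\ell\bigl(R+h(X')\mid x\bigr)-\phi(x,\tau)\quad\text{for all }x.
\end{equation}
The function $G$ is bounded and continuous. It satisfies $|G(\tau,\ell)-G(\tau',\ell)|\le\omega(|\tau-\tau'|)$, where $\omega$ is the modulus of continuity of $\phi$. Moreover,
\[
|G(\tau,\ell)-\beta(\tau)|\le\ell/2,\qquad\text{where}\quad\beta(\tau)=g-\sum_x\mu(x)\phi(x,\tau).
\]
\end{lemma}

If $\theta/H$ is close to a function $v$ and $M\approx\lambda H$, then neighboring atoms are about $v'/\lambda$ apart. This suggests the equation
\begin{equation}\label{eq:HJ}
v(\tau)=G\bigl(\tau,\,v'(\tau)/\lambda\bigr).
\end{equation}
The equation need not hold where $v$ is flat, because many atoms interact there and move together. The following definition accounts for this.

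\begin{definition}[Solution]\label{def:sol}
Let $v$ be bounded and nondecreasing on $(0,1)$, with right limits $v^+$ on $[0,1)$ and left limits $v^-$ on $(0,1]$. A \emph{plateau} is a maximal nonempty open interval on which $v$ is constant. We call $v$ a \emph{subsolution} of \eqref{eq:HJ} if the following hold.
\begin{enumerate}
\item[(L1)] If $\chi$ is $C^1$ near $\tau\in[0,1)$, $\chi'(\tau)>0$, and $v^+-\chi$ has a local maximum on $[0,1)$ at $\tau$, then $v^+(\tau)\le G(\tau,\chi'(\tau)/\lambda)$.
\item[(L2)] On each plateau $(a,b)$, we have $\int_a^t(v-\beta)\le0$ for all $t\in[a,b]$.
\end{enumerate}
We call $v$ a \emph{supersolution} if the following hold.
\begin{enumerate}
\item[(U1)] If $\chi$ is $C^1$ near $\tau\in(0,1]$, $\chi'(\tau)>0$, and $v^--\chi$ has a local minimum on $(0,1]$ at $\tau$, then $v^-(\tau)\ge G(\tau,\chi'(\tau)/\lambda)$.
\item[(U2)] On each plateau $(a,b)$, we have $\int_t^b(v-\beta)\ge0$ for all $t\in[a,b]$.
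\end{enumerate}
A \emph{solution} is both. Functions that agree almost everywhere are identified.
\end{definition}

The cases $\tau=0$ in (L1) and $\tau=1$ in (U1) are the boundary conditions. Let $\Iso(\beta)$ denote the \emph{isotonic regression} of $\beta$, that is, its $L^2$ projection onto the nondecreasing functions. It is the derivative of the greatest convex minorant of $t\mapsto\int_0^t\beta$ \cite{RWD88}.

\begin{theorem}[Long-Horizon Limit of Distorted Evaluation]\label{thm:limit}
Fix an MDP, a policy and a distortion. Let $H\to\infty$ and $M/H\to\lambda\in(0,\infty]$. For each recurrent class there is a function $v$ such that $\theta(x,\cdot)/H\to v$ in $L^1(0,1)$ for every $x$ in the class.
\begin{enumerate}
\item[(a)] If $\lambda<\infty$, then $v$ is the unique solution of \eqref{eq:HJ}. Every subsolution lies below $v$, and every supersolution lies above $v$.
\item[(b)] If $\lambda=\infty$, which includes $M=\infty$, then $v=\Iso(\beta)$.
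\end{enumerate}
For a transient $x$, the law of $\theta(x,U)/H$ converges to the mixture of the laws of $v(U)$ over the classes, weighted by the absorption probabilities from $x$.
\end{theorem}

Part (b) replaces the two-sided bound of \cite[Theorem~3]{IO26} by an equality at leading order. The accumulated penalty is $H$ times the best \emph{nonincreasing} fit to $\sum_x\mu(x)\phi(x,\cdot)$. Thus a higher quantile never ends up with more pessimism than a lower one, however $\phi$ is chosen.

On a recurrent class, all quantiles of the normalized return have the same limit. Any spread in $v$ is therefore produced by the algorithm. Testing Definition~\ref{def:sol} on a constant shows exactly when there is none.

\begin{corollary}[Concentration]\label{cor:flat}
Let $\lambda<\infty$ and $\bar\beta=\int_0^1\beta$. The limit $v$ is constant if and only if
\[
\int_0^t(\beta-\bar\beta)\ge0\ \text{ for all }t,\qquad\text{and}\qquad\sup_\ell G(1,\ell)\le\bar\beta\le\inf_\ell G(0,\ell).
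\]
In that case $v\equiv\bar\beta$. The condition does not depend on $\lambda$.
\end{corollary}

\subsection{Uniform Pessimism}

For uniform pessimism, we absorb $c$ into the rewards and take $\phi=0$. Then $G=G(\ell)$ does not depend on $\tau$, and $G(0)=g$. For $\alpha\ge0$, define
\[
\ell_\alpha(z)=\min\{\ell\ge\alpha:G(\ell)=z\},\qquad\Lambda(\alpha)=\int_{\mathbb R}\frac{\mathrm dz}{\ell_\alpha(z)},
\]
where $\min\emptyset=\infty$.

\begin{theorem}[Limit under Uniform Pessimism]\label{thm:uniform}
Let $\phi=0$ and $\lambda\in(0,\infty)$. If $\Lambda(0)\le\lambda$, put $\alpha=0$. Otherwise there is an $\alpha>0$ with $\Lambda(\alpha)=\lambda$. In both cases, the law of $v(U)$ is
\begin{equation}\label{eq:nu}
\Bigl(1-\frac{\Lambda(\alpha)}{\lambda}\Bigr)\delta_g+\frac{\mathrm dz}{\lambda\,\ell_\alpha(z)}.
\end{equation}
\end{theorem}

The correct limit is $\delta_g$, so the continuous part of \eqref{eq:nu} is the error of the quantile representation. It does not decrease with more data. It is present whenever $G$ is not constant, which is the usual situation.

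\begin{corollary}[Bias of Uniform Pessimism]\label{cor:bias}
Consider a single state-action pair, with $\phi=0$ and $M/H\to\lambda\in(0,\infty)$.
\begin{enumerate}
\item[(a)] If the reward law is atomless and not symmetric about its mean, then the $1$-Wasserstein error of the critic is of order $H$.
\item[(b)] If the reward is $\mathrm{Bernoulli}(2/5)$, then $\int_0^1v\le\frac25-0.03\min\{1,1/\lambda\}$.
\end{enumerate}
\end{corollary}

In particular, the bound $H^2/(2M)$ of \cite[Proposition~4.1]{RTL23} is sharp up to an absolute constant for every finite $\lambda\ge1$.

\subsection{Which Distortions Work}

\subsubsection{Evaluation.}
Consider $\phi(x,\tau)=c(x)+\psi(\tau)$ with $\int_0^1\psi=0$. The \emph{amount} of pessimism $c$ may be chosen from the data in any way, and $\psi$ is its \emph{shape}. We again absorb $c$ into the rewards, and we normalize the penalized rewards to lie in $[0,1]$. Errors are measured against this penalized MDP, whose value the pessimistic critic is meant to compute.

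For $M=\infty$, integrating \eqref{eq:T} over $\tau$ gives the scalar Bellman equation, so $\psi$ has no effect on the value estimate. For finite $M$, the shape decides whether the estimate is correct.

\begin{theorem}[Characterization of Consistent Shapes]\label{thm:shape}
Let $\psi$ be continuous with $\int_0^1\psi=0$, and fix any $\lambda\in(0,\infty)$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\psi(0)\le-1$, $\psi(1)\ge1$, and $\int_0^t\psi\le0$ for all $t\in[0,1]$.
\item[(ii)] For every finite MDP with rewards in $[0,1]$ and every policy, the value estimates have error $o(H)$ as $H\to\infty$ with $M/H\to\lambda$.
\item[(iii)] For every such MDP and policy, the estimated return distributions have $1$-Wasserstein error $o(H)$ whenever $H\to\infty$ and $M\to\infty$, at any relative rate.
\end{enumerate}
\end{theorem}

The uniform shape $\psi=0$ violates (i). So does every shape that penalizes the lowest quantile more than the average. The tilt $\psi(\tau)=2\tau-1$ satisfies (i), and no smaller slope does. It needs no knowledge of the model, and it allows $M$ to grow arbitrarily slowly. If a nonnegative distortion is wanted, one can use $2\tau$, which lowers every atom by exactly $H$ more.

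\subsubsection{Control.}
A steeper tilt gives a non-asymptotic guarantee for value iteration. Start from $\theta_0=0$. Let $Q_k$ be the value estimate of $\theta_k$, let $\pi_k$ be greedy for $Q_k$ with a fixed rule for ties, and obtain $\theta_{k+1}$ from \eqref{eq:T} under $\pi_k$. Following \cite{SL12}, the output after $k$ iterations plays $\pi_k,\pi_{k-1},\dots,\pi_1$ and then acts arbitrarily. Its \emph{loss} is the largest gap, over initial states, between the optimal value and its value.

The guarantee involves one property of the transitions. For any reward functions $r_1,r_2,\dots$ with values in $[0,1]$, let $W_0=0$ and $W_j(s)=\max_a\{r_j(s,a)+\gamma\E_{s,a}[W_{j-1}(S')]\}$. Let $D$ be the supremum of $|W_j(s')-W_j(s'')|$ over all such rewards, all $j$, and all possible successors $s',s''$ of a common pair. If transitions are deterministic, then $D=0$. If any two transition laws are within total variation distance $1-p_0$, then $\osc W_j\le1+(1-p_0)\osc W_{j-1}$, so $D\le1/p_0$ at every horizon.

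\begin{theorem}[Non-uniform versus Uniform Pessimism]\label{thm:control}
Let the rewards lie in $[0,1]$.
\begin{enumerate}
\item[(a)] Let $\psi(\tau)=\kappa(2\tau-1)$ with $\kappa\ge8(1+2D)$, and let $M\ge3\kappa$. For every $\gamma$ and $k$, the loss is at most $(3\kappa/M+\gamma^k)H$.
\item[(b)] Let $\psi=0$ and $\lambda\in[0,\infty)$. There is a three-state MDP with $D=0$ on which, as $H\to\infty$ with $M/H\to\lambda$, the loss for all sufficiently large $k$ is at least $(0.02\min\{1,1/\lambda\}-o(1))H$.
\item[(c)] For every distortion fixed in advance and every $M,\gamma,k$, there is a three-state MDP with $D=0$ on which the loss is at least $\gamma H/(4M)$.
\end{enumerate}
\end{theorem}

For bounded $D$, small fixed $\varepsilon$ and large $H$, a loss of $\varepsilon H$ therefore requires $\Omega(H/\varepsilon)$ atoms under uniform pessimism. The tilt achieves it with $O(1/\varepsilon)$ atoms, and no distortion improves on that order.

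\section{Examples}\label{sec:ex}

\subsubsection{Pessimism in both tails.}
Let $\phi(x,\tau)=(2\tau-1)^2$ and $\lambda=\infty$. The average of $\phi$ over $[\frac14,1]$ equals its value $\frac14$ at $\tau=\frac14$. By Theorem~\ref{thm:limit}(b), the accumulated penalty is asymptotically $H(2\tau-1)^2$ for $\tau\le\frac14$ and $H/4$ for $\tau\ge\frac14$, on every recurrent class of every MDP. The median, which is never penalized directly, is lowered as much as the top quantile.

\subsubsection{A biased coin.}
Take one state with $\mathrm{Bernoulli}(2/5)$ rewards and $\phi=0$. From \eqref{eq:med}, $G(\ell)=\max\{1-\ell,0\}$ for $\ell\ge\frac12$. Hence $\Lambda(\alpha)=\log(1/\alpha)$ for $\alpha\in[\frac12,1]$, and Theorem~\ref{thm:uniform} gives
\begin{equation}\label{eq:coin}
v(\tau)=1-e^{-\lambda\tau}\qquad\text{for }\lambda\le\log2.
\end{equation}
This can be checked at finite size. Put $\theta(m)=H(1-\gamma^{m-1})$, so that $\theta(m+1)=1+\gamma\theta(m)$. Suppose that $\theta(M)\le\gamma/(1-\gamma^2)$, which ensures $\gamma\theta(m+1)\ge\theta(m)$. Then $M\,\mathbb P(Y\le\theta(m))\ge m-0.4$ and $M\,\mathbb P(Y<\theta(m))\le m-0.8$, so $\theta$ is the fixed point.

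For $M=32$ and $\gamma=0.99$, the true value is $40$. The critic's value is $14.1$, and the limit \eqref{eq:coin} predicts $14.4$. By symmetry, $\mathrm{Bernoulli}(3/5)$ rewards, which are worth $60$, are valued at $85.9$. A uniform penalty of $0.25$ per step still leaves that estimate optimistic, even with infinite data.

\section{Conclusion}

We determined the long-horizon fixed point of distorted distributional evaluation, and used it to characterize the shapes of pessimism that give correct values. Non-uniform pessimism is provably better than uniform pessimism for quantile critics. Its advantage in value estimation comes from counteracting the projection, and it requires less pessimism at the bottom of the distribution than at the top.

Our results concern tabular critics, exact quantile backups and a fixed distortion. We have not analyzed the Huber loss or the ensemble penalty used in the experiment of \cite{IO26}. Theorem~\ref{thm:limit} comes without a rate, and the limit for general $\phi$ when $M/H\to0$ remains open.

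\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma \ref{lem:cell}}

\begin{proof}
The expectation in \eqref{eq:med} is nondecreasing and right-continuous in $z$, so the minimum exists. The map $\med_\ell$ is monotone, commutes with adding constants, and fixes constants. Hence it is $1$-Lipschitz in the supremum norm. From $y-1<\lfloor y\rfloor\le y$ we get $|\med_\ell(Y)-\E[Y]|\le\ell/2$. Together with the identity $\med_{\ell'}(Y)=(\ell'/\ell)\med_\ell(\ell Y/\ell')$, these facts show that $\med_\ell(Y)$ is continuous in $\ell\ge0$.

Let $\Psi h$ be the right side of \eqref{eq:cell}. For $\rho\in(0,1)$, the contraction $h\mapsto\Psi(\rho h)$ has a fixed point $h_\rho$. We can write $h_\rho=\rho Ph_\rho+f_\rho$, where $\|f_\rho\|_\infty\le C:=\|R\|_\infty+\|\phi\|_\infty+\ell/2$. Hence $(1-\rho)\|h_\rho\|_\infty\le C$ and $\|(I-P)h_\rho\|_\infty\le2C$. On a recurrent class, the kernel of $I-P$ consists of the constants, so $h_\rho-h_\rho(x_0)$ is bounded for any fixed $x_0$. Along a sequence $\rho\to1$, we have $h_\rho-h_\rho(x_0)\to h$ and $(1-\rho)h_\rho(x_0)\to G$. These limits satisfy \eqref{eq:cell}.

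For any other function $h'$, evaluating \eqref{eq:cell} at a minimizer and at a maximizer of $h-h'$ gives
\begin{equation}\label{eq:sandwich}
\min_x(\Psi h'-h')(x)\le G(\tau,\ell)\le\max_x(\Psi h'-h')(x).
\end{equation}
This proves uniqueness. Taking $h'=0$ proves boundedness. Taking for $h'$ a solution at other parameters gives the modulus in $\tau$ and continuity in $\ell$. Finally, averaging \eqref{eq:cell} under $\mu$ gives $|G-\beta|\le\ell/2$.
\qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:limit}}

\begin{proof}
Let $n$ index the sequence of pairs $(H,M)$. Write $v_n=\theta/H$ and
\[
q(x,\tau)=\theta(x,\tau)+\phi(x,[\tau])=F_Y^{-1}([\tau]).
\]

\medskip\noindent\emph{Step 1: compactness.}
This step uses only $H,M\to\infty$. The functions $q(x,\cdot)/H$ are nondecreasing and uniformly bounded, and they differ from $v_n(x,\cdot)$ by $O(1/H)$. By Helly's theorem, along a subsequence each $v_n(x,\cdot)$ converges to a nondecreasing function $v_x$ at its continuity points, and hence in $L^1$.

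Let $\nu_x$ be the law of $v_x(U)$. The distribution functions of $q(x,U)$ and $Y$ differ by at most $1/(2M)$, and $Y/H=v_n(X',U)+O(1/H)$. Therefore $\nu_x=\sum_{x'}P(x,x')\nu_{x'}$. It follows that $\nu_x$ is constant on each recurrent class, and that it is the stated mixture at transient pairs.

Recurrent classes are closed, so we may now assume that $P$ is irreducible. Then $v_x=v$ for all $x$. Monotonicity gives
\begin{equation}\label{eq:relax}
\limsup_nv_n(x,\sigma_n)\le v^+(\sigma)\qquad\text{whenever }\sigma_n\to\sigma\in[0,1).
\end{equation}
A diagonal argument over continuity points decreasing to $\sigma$ gives midpoints $\sigma_n\to\sigma$ along which $v_n(x,\sigma_n)\to v^+(\sigma)$. The symmetric statements hold for $v^-$ on $(0,1]$. It remains to identify $v$, since a unique subsequential limit implies convergence of the whole sequence.

\medskip\noindent\emph{Step 2: an integral inequality.}
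Let $f$ be bounded, nondecreasing and $C^2$. We claim that, for all $t\in[0,1]$,
\begin{equation}\label{eq:entropy}
\int_0^tf'(v)(v-\beta)\le\frac{\osc f}{2\lambda},\qquad\int_t^1f'(v)(v-\beta)\ge-\frac{\osc f}{2\lambda}.
\end{equation}
The integral of a quantile function over $(0,t)$ is at most the integral of the random variable over any event of probability $t$. We apply this to $f(Y/H)$ and the event $\{U\le t\}$. With \eqref{eq:mid}, this gives
\[
H\int_0^tf\Bigl(\frac{q(x,\tau)}H\Bigr)\dd\tau\le\frac{H\osc f}{2M}+H\,\E_x\int_0^tf\Bigl(v_n(X',\tau)+\frac{R-v_n(X',\tau)}H\Bigr)\dd\tau.
\]
Expand the left side around $v_n(x,\tau)$ and the right side around $v_n(X',\tau)$. The remainders are $O(1/H)$, since all arguments stay in a compact set. Now average over $x$ under $\mu$. The terms of order $H$ cancel because $\mu P=\mu$. By dominated convergence, the remaining terms give
\[
\int_0^tf'(v)\sum_x\mu(x)\phi(x,\tau)\dd\tau\le\frac{\osc f}{2\lambda}+\int_0^tf'(v)(g-v)\dd\tau.
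\]
This is the first inequality in \eqref{eq:entropy}. The event $\{U>t\}$ gives the second in the same way.

Suppose that $v=z$ on a plateau. Choose $f'$ with values in $[0,1]$, supported in $[z-\delta,z+\delta]$, and with $f'(z)=1$. As $\delta\to0$, we have $\osc f\to0$, and $f'(v)$ tends almost everywhere to the indicator of the plateau. This proves (L2) and (U2).

\medskip\noindent\emph{Step 3: the case $\lambda=\infty$.}
The right sides of \eqref{eq:entropy} now vanish. Taking $f'=1$ on the range of $v$ shows that $A(t)=\int_0^t(\beta-v)$ is nonnegative and that $A(1)=0$. Hence
\[
\int_0^1u\,(\beta-v)=-\int_0^1A\dd u\le0
\]
for every bounded nondecreasing $u$. Next take $f'(z)=z+C$ on the range of $v$, with $C$ large, and apply both inequalities on the whole interval. This gives $\int_0^1v(\beta-v)=0$. These two properties characterize the projection of $\beta$ onto the cone of nondecreasing functions, which proves (b).

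\medskip\noindent\emph{Step 4: conditions (L1) and (U1) for $\lambda<\infty$.}
Suppose that $v^+-\chi$ has a local maximum at $\sigma\in[0,1)$ and that $\ell=\chi'(\sigma)/\lambda>0$. By adding $(\tau-\sigma)^2$ to $\chi$, we make the maximum strict on a compact neighborhood $I$ of $\sigma$ in $[0,1)$. Let $h$ solve \eqref{eq:cell} at $(\sigma,\ell)$. Let $(x,m)$, which depends on $n$, maximize
\[
\theta(x,m)-H\chi(\tau_m)-h(x)\qquad\text{subject to }\tau_m\in I.
\]
By \eqref{eq:relax}, the sequence attaining equality in it, and strictness, we have $\tau_m\to\sigma$ and $\theta(x,m)/H\to v^+(\sigma)$.

Put $y^*=\med_\ell(R+h(X')\mid x)$. For $y\in[y^*-1,y^*]$, define
\[
N=\Bigl\lfloor\frac{y-R-h(X')}{\ell}\Bigr\rfloor.
\]
There is an integer $K_0$, independent of $n$ and $y$, with $|N|\le K_0$. Let $K=K_0+1+\lceil2\|\phi\|_\infty/\ell\rceil$. For $|i|\le K$, we have $H(\chi(\tau_{m+i})-\chi(\tau_m))\to i\ell$. Since also $\gamma\to1$, maximality gives a sequence $\epsilon_n\to0$ such that
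\begin{equation}\label{eq:touch}
\gamma\theta(x',m+i)\le\gamma\theta(x,m)+i\ell+h(x')-h(x)+\epsilon_n
\end{equation}
for all $x'$ and all $|i|\le K$ with $m+i\ge1$. Here $m+K\le M$ for large $n$, because $\sigma<1$.

Take $y=y^*$ and $z=\gamma\theta(x,m)+y-h(x)+\epsilon_n$. We claim that
\[
R+\gamma\theta(X',j)\le z\qquad\text{for all }1\le j\le m+N.
\]
For $j\ge m-K$, this follows from \eqref{eq:touch} and $R+h(X')+N\ell\le y$. For $j<m-K$, monotonicity of $q$ gives $\theta(X',j)\le\theta(X',m-K)+2\|\phi\|_\infty$, and the claim follows from the choice of $K$. Consequently,
\[
F_Y(z)\ge\frac{m+\E[N]}M\ge\tau_m.
\]
The fixed point equation now yields $\theta(x,m)\le z-\phi(x,\tau_m)$. Rearranging and using \eqref{eq:cell},
\[
\theta(x,m)/H\le y^*-h(x)-\phi(x,\tau_m)+\epsilon_n=G(\sigma,\ell)+o(1).
\]
This proves (L1).

For (U1), we have $\sigma>0$. We subtract $(\tau-\sigma)^2$ from $\chi$ and choose $(x,m)$ by minimization. Then \eqref{eq:touch} holds in reverse, with $-\epsilon_n$, whenever $m+i\le M$, and $m>K$ for large $n$. Take $y=y^*-\delta$ with $\delta\in(0,1)$, so that $\E[N]<-\frac12$. Put $z=\gamma\theta(x,m)+y-h(x)-\epsilon_n$. Since $R+h(X')+(N+1)\ell>y$, the same two cases show that $R+\gamma\theta(X',j)>z$ for all $m+N<j\le M$. As $m+N\ge0$, we get $F_Y(z)\le(m+\E[N])/M<\tau_m$. Hence $\theta(x,m)/H\ge G(\sigma,\ell)-\delta-o(1)$, and $\delta\to0$ proves (U1).

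\medskip\noindent\emph{Step 5: comparison.}
Let $u$ be a subsolution and $w$ a supersolution. We show that $u\le w$ almost everywhere. For $\epsilon\in(0,1)$, let
\[
\Delta_\epsilon=\{(s,t)\in[0,1]^2:t-s\ge\epsilon\}.
\]
The function $u^+(s)-w^-(t)$ is upper semicontinuous on this compact set. Let $\Gamma$ be its maximum. We claim that $\Gamma\le\omega(\epsilon)$.

Suppose first that some maximizer has $t-s>\epsilon$. By monotonicity and maximality, $u$ is constant on $(s,t-\epsilon)$ and $w$ is constant on $(s+\epsilon,t)$. Let $a$ be the left end of that plateau of $u$, and let $b$ be the right end of that plateau of $w$. Then $(a,b)$ is also a maximizer. So $u$ is constant on $(a,b-\epsilon)$ and $w$ is constant on $(a+\epsilon,b)$. By (L2) and (U2),
\[
\Gamma\le\frac1{b-a-\epsilon}\Bigl(\int_a^{b-\epsilon}\beta-\int_{a+\epsilon}^b\beta\Bigr)\le\omega(\epsilon).
\]

Suppose next that every maximizer has $t-s=\epsilon$. Let $(s_k,t_k)$ maximize
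\[
u^+(s)-w^-(t)-k^{-1}e^{k(s-t+\epsilon)}\qquad\text{over }\Delta_{\epsilon/2}.
\]
This maximum is at least $\Gamma-1/k$. Since $u$ and $w$ are bounded, every limit point of $(s_k,t_k)$ lies in $\Delta_\epsilon$, and by upper semicontinuity it is a maximizer there. Hence $t_k-s_k\to\epsilon$, and the constraint $t-s\ge\epsilon/2$ is inactive for large $k$. We may therefore apply (L1) at $s_k<1$ and (U1) at $t_k>0$. Both test functions have the slope $p_k=e^{k(s_k-t_k+\epsilon)}>0$. Thus
\[
\Gamma-1/k\le u^+(s_k)-w^-(t_k)\le G(s_k,p_k/\lambda)-G(t_k,p_k/\lambda)\le\omega(t_k-s_k),
\]
and the claim follows as $k\to\infty$.

We have shown that $u^+(s)\le w^-(s+\epsilon)+\omega(\epsilon)$. Letting $\epsilon\to0$ gives $u^+\le w^+$. By Steps 2 and 4, $v$ is a solution, so (a) follows.
\qed
\end{proof}

\begin{proof}[of Corollary \ref{cor:flat}]
A constant has the single plateau $(0,1)$. Conditions (L2) and (U2) say that the constant is $\bar\beta$ and that $\int_0^t(\beta-\bar\beta)\ge0$. Test functions with positive slope occur only at $\tau=0$ in (L1) and at $\tau=1$ in (U1), and there every positive slope occurs.
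\qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:uniform}}

\begin{proof}
Let $I_\alpha(\ell)$ be the interval $G([\alpha,\ell])$. Since $z\in I_\alpha(\ell)$ exactly when $\ell\ge\ell_\alpha(z)$, we have
\begin{equation}\label{eq:layer}
\frac1{\ell_\alpha(z)}=\int_\alpha^\infty\mathbf 1\{z\in I_\alpha(\ell)\}\frac{\mathrm d\ell}{\ell^2},\qquad\Lambda(\alpha)=\int_\alpha^\infty|I_\alpha(\ell)|\frac{\mathrm d\ell}{\ell^2}.
\end{equation}
As $G$ is bounded and continuous, $\Lambda$ is nonincreasing and continuous on $(0,\infty)$. It tends to $0$ at infinity and to $\Lambda(0)$ at zero. So $\alpha$ exists, and \eqref{eq:nu} is a probability measure. Let $v$ be its quantile function. By Theorem~\ref{thm:limit}, it suffices to check that $v$ is a solution. This is clear if $G$ is constant, so assume that it is not.

The only possible plateau has the value $g=\beta$, so (L2) and (U2) hold. Let $z_0=G(\alpha)$, and let $z_-$ and $z_+$ be the infimum and supremum of $G$ on $[\alpha,\infty)$. The density in \eqref{eq:nu} is positive on $(z_-,z_+)$, so $v$ increases continuously from $z_-$ to $z_+$. By the intermediate value theorem, $\ell_\alpha$ is nonincreasing on $(z_-,z_0]$ and nondecreasing on $[z_0,z_+)$.

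Let $\chi$ be a test function for (L1) at $\tau$, and put $z=v^+(\tau)$ and $\ell=\chi'(\tau)/\lambda$. If $\alpha>0$, there is no atom and the density is at most $1/(\lambda\alpha)$. Then $v$ grows at rate at least $\lambda\alpha$. So $\ell\ge\alpha$ in all cases. If $\tau=0$, this already gives $z=z_-\le G(\ell)$.

Now let $\tau>0$. Then $v<z$ to the left of $\tau$, and the left derivative of $v$ at $\tau$ is $\lambda\ell_\alpha(z-)$. The local maximum gives $\ell\le\ell_\alpha(z-)$. There are two cases.
\begin{itemize}
\item If $z\le z_0$, then $\ell\le\ell_\alpha(z')$ for every $z'<z$. So $G$, which starts at $z_0$, has not fallen below $z'$ on $[\alpha,\ell]$. Hence $G(\ell)\ge z$.
\item If $z>z_0$, the right derivative of $v$ gives $\ell\ge\ell_\alpha(z+)$. By monotonicity $\ell=\ell_\alpha(z)$, so $G(\ell)=z$.
\end{itemize}
This proves (L1). Applying the same argument to $-G$ and $-v(1-\tau)$ proves (U1).
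\qed
\end{proof}

\begin{proof}[of Corollary \ref{cor:bias}]
Here $G(\ell)=\med_\ell(R)$.

(a) By \eqref{eq:nu}, it suffices to show that a constant $G$ forces symmetry. Put $Z=R-\E[R]$ and $A(y)=\mathbb P(Z\le-y)-\mathbb P(Z>y)$. As $Z$ is atomless, the expectation in \eqref{eq:med} is continuous in $z$. So $\med_\ell(Z)=0$ implies
\[
-\tfrac12=\E\lfloor-Z/\ell\rfloor=\sum_{k\ge1}A(k\ell)-\mathbb P(Z>0).
\]
The function $A$ vanishes for large arguments. Taking $\ell$ large gives $\mathbb P(Z>0)=\frac12$, and therefore $\sum_kA(k\ell)=0$ for all $\ell>0$. If $A$ vanishes on $(y,\infty)$, this identity shows that it vanishes on $(y/2,\infty)$. Hence $A=0$ on $(0,\infty)$, and $Z$ is symmetric.

(b) If $\lambda<\log\frac53$, then \eqref{eq:coin} gives $\int v\le\lambda/2<0.26$. Otherwise we can take $\alpha\le\frac35$, and \eqref{eq:layer} gives
\[
\lambda\Bigl(\int_0^1v-g\Bigr)=\int_\alpha^\infty\int_{I_\alpha(\ell)}(z-g)\dd z\,\frac{\mathrm d\ell}{\ell^2},\qquad g=\tfrac25.
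\]
The point $z=\frac12$ is feasible in \eqref{eq:med}, because $0.6\lfloor y\rfloor+0.4\lfloor-y\rfloor\ge-0.4$ for $y\ge0$. So $G(\ell)-g\le\min\{\ell/2,0.1\}$. The part of the integral with $z>g$ is thus at most
\[
\int_0^\infty\frac{\min\{\ell/2,0.1\}^2}{2\ell^2}\dd\ell=0.05.
\]
For $\ell\ge1$, the interval $I_\alpha(\ell)$ contains $G(1)=0$ and $G(\frac35)=g$. So the part with $z<g$ is at most $-g^2/2=-0.08$.
\qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:shape}}

\begin{proof}
On each recurrent class, $G(\tau,\ell)=G_0(\ell)-\psi(\tau)$, where $G_0$ is the effective gain without distortion. By \eqref{eq:sandwich}, $G_0$ takes values in $[0,1]$. Also, $\beta=g-\psi$. Clearly (iii) implies (ii).

\medskip\noindent\emph{(i) implies (iii).}
By Step 1 of the proof of Theorem~\ref{thm:limit} and the ergodic theorem, it suffices to show that $\theta/H\to g$ in $L^1$ on each recurrent class. Passing to a subsequence, we may assume that $M/H$ converges in $[0,\infty]$. If the limit is positive and finite, Corollary~\ref{cor:flat} applies, since $G(1,\ell)\le0\le g\le1\le G(0,\ell)$. If it is infinite, then $\Iso(\beta)\equiv g$ because $\int_0^t\beta\ge gt$.

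Suppose that $M/H\to0$. Let $\theta'$ be the fixed point with the same $M$ and the shorter horizon $H'=M$, whose discount is $\gamma'$. We already know that $\theta'/H'\to g$ in $L^1$, and we show that the convergence is uniform. Let $(x,m)$ minimize $\theta'$, and pass to a subsequence with $\tau_m\to\sigma$. If $\sigma>0$, the counterpart of \eqref{eq:relax} gives $\liminf\min\theta'/H'\ge g$. If $\sigma=0$, the fixed point equation gives $\min\theta'\ge\gamma'\min\theta'-\psi(\tau_m)$, so $\liminf\min\theta'/H'\ge1\ge g$. The maximum is handled in the same way, using $\psi(1)\ge1$.

Now put $\vartheta=\theta'+(H-H')g$. Then, uniformly,
\[
\gamma\vartheta-\gamma'\theta'=(H-H')g+\Bigl(1-\frac{H'}H\Bigr)\Bigl(\frac{\theta'}{H'}-g\Bigr)=(H-H')g+o(1).
\]
Hence $T\vartheta=\vartheta+o(1)$, and contraction gives $\|\theta-\vartheta\|_\infty=o(H)$. Therefore $\theta/H\to g$.

\medskip\noindent\emph{(ii) implies (i).}
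We use a chain on $\{0,1,\dots,L\}$. State $0$ pays nothing, and it moves to $L$ with probability $p$ and otherwise stays. Each state $k\ge1$ pays $\epsilon\in(0,1]$ and moves to $k-1$. The gain is $g=\epsilon pL/(1+pL)$. With $h(0)=0$ and no distortion, equation \eqref{eq:cell} reads
\[
h(k)=k(\epsilon-G_0),\qquad G_0=\med_\ell\bigl(h(L)B_p\bigr),
\]
where $B_p$ is Bernoulli with mean $p$. By \eqref{eq:sandwich}, $G_0\in[0,\epsilon]$, so $h(L)\in[0,\epsilon L]$.

First take $p=\frac12$. Then $G_0(\ell)=0$ for $\ell>\epsilon L$. The inequality $\lfloor y\rfloor+\lfloor-y\rfloor\ge-1$ shows that the lattice median of a fair two-point variable is at most its mean. Averaging \eqref{eq:cell} under $\mu$ therefore gives $G_0\le g$, that is, $G\le\beta$.

Let $w=\Iso(\beta)=g+\Iso(-\psi)$. The convex function $\int_0^tw$ lies below $\int_0^t\beta$. The two agree at $0$, at $1$, and at every point where $w$ is not locally constant. Hence $w^+=w^-=\beta$ at every such interior point, $w^-(1)\ge\beta(1)$, and (U2) holds. Since $G\le\beta$, (U1) holds too. Thus $v\le w$ by Theorem~\ref{thm:limit}.

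Suppose that the integral condition in (i) fails, or that $\psi(0)>-1$. We choose $\epsilon$ and $L$ so that $w$ violates (L1).
\begin{itemize}
\item If the integral condition fails, then $\Iso(-\psi)$ is not constant. For a small $\delta>0$ depending only on $\psi$, the function $w^+(\tau)-\delta/(1-\tau)$ attains its maximum at some $\sigma\in(0,1)$. There $w$ is not locally constant, so $w^+(\sigma)=g-\psi(\sigma)$. The test slope is at least $\delta$. With $L=1$ and $\epsilon<\delta/\lambda$, condition (L1) would give $w^+(\sigma)\le-\psi(\sigma)$, which is false.
\item If the integral condition holds, then $w\equiv g$. Take $\epsilon=1$ and $L$ so large that $g=L/(L+2)>-\psi(0)$. Then (L1) fails at $\tau=0$ for slopes above $\lambda L$.
\end{itemize}
In both cases $v\le w$ and $v\ne w$. So $\int v<\int w=g$, which contradicts (ii).

To handle $\psi(1)<1$ by symmetry, we first remove the ties that occur at $p=\frac12$. Let $p=\frac12-\eta$ with $0<\eta\le\frac14$, and let $y\in[0,L]$. For $Y=yB_{1/2}$, the expectation in \eqref{eq:med} is a multiple of $\frac12$. For $Y=yB_p$, it is larger by an amount between $0$ and $\eta(y/\ell+1)$. If $\ell>4\eta y$, this amount is less than $\frac12$, so the two lattice medians coincide. Otherwise they differ by at most $\ell+\eta y\le5\eta L$. By \eqref{eq:sandwich}, the two Hamiltonians differ by at most $5\eta L$ everywhere. By comparison, so do the two solutions. The strict inequality $\int v<g$ therefore persists for some irrational $p$. For such $p$, the function $F_Y$ never takes a value $\tau_m$, so all quantiles in \eqref{eq:T} are unique.

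Finally, let $\psi(1)<1$. The shape $\tilde\psi(\tau)=-\psi(1-\tau)$ has $\tilde\psi(0)>-1$. So there is a chain without ties on which its fixed point $\tilde\theta$ underestimates the value by order $H$. Replace the rewards $R$ by $1-R$. The fixed point for $\psi$ is then $H-\tilde\theta(x,M+1-m)$, which overestimates the value by order $H$. This again contradicts (ii).
\qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:control}}

Write $\psi_m=\kappa(2\tau_m-1)$. The largest $tM$ of these numbers sum to $\kappa Mt(1-t)$. The next lemma shows that the tilt narrows a distribution even when it makes the atoms cross.

\begin{lemma}\label{lem:fold}
Let $q_1\le\dots\le q_M$ have mean zero, with $\max_m|q_m|\le3\kappa/2$ and $\frac1M\sum_m|q_m|\le3\kappa/4$. Then $\max_m|q_m-\psi_m|\le\kappa$ and $\frac1M\sum_m|q_m-\psi_m|\le\kappa/2$.
\end{lemma}

\begin{proof}
The largest $tM$ entries of $q$ sum to at most
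\[
M\min\Bigl\{\frac{3\kappa}2t,\ \frac{3\kappa}2(1-t),\ \frac{3\kappa}8\Bigr\}\le2\kappa Mt(1-t).
\]
Summation by parts then gives $\sum_ma_mq_m\le2\sum_ma_m\psi_m$ for every nondecreasing sequence $a$.

Fix a set $J$ of indices, and let $a$ be the isotonic regression of its indicator. We use two standard properties \cite{RWD88}. The sequence $a$ equals $|J\cap B|/|B|$ on each block $B$ of a partition into intervals. Also, $\sum_{m\in J}q_m\le\sum_ma_mq_m$, because $q$ is nondecreasing.

Let $\sigma$ be the permutation that reverses each block. Since $\psi_m$ is affine in $m$, the sum $\psi_m+\psi_{\sigma(m)}$ is twice the average of $\psi$ over the block of $m$. Hence
\[
\sum_{m\in J}q_m\le2\sum_ma_m\psi_m=\sum_{m\in J}\bigl(\psi_m+\psi_{\sigma(m)}\bigr).
\]
With $t=|J|/M$, it follows that $\sum_{m\in J}(q_m-\psi_m)\le\kappa Mt(1-t)$. The entries $q_m-\psi_m$ sum to zero. So taking for $J$ a singleton or its complement gives the first bound, and taking the set of positive entries gives the second.
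\qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:control}]
(a) Let $V_k(s)=\max_aQ_k(s,a)$ and $C_k=\theta_k-Q_k$. Define $e_k$ by $Q_k=r+e_k+\gamma\E[V_{k-1}(S')]$. Put $\epsilon=9\kappa/(8M)$. Since $M\ge3\kappa\ge24$, we have $\epsilon\le\min\{\frac12,\kappa/16\}$. We prove by induction on $k$ that
\[
|C_k|\le\kappa,\qquad\E|C_k(x,U)|\le\kappa/2\ \text{ for all }x,\qquad|e_j|\le\epsilon\ \text{ for }1\le j\le k.
\]
This holds for $k=0$. Suppose that it holds for $k$. Then $V_k$ is produced by value iteration with rewards $r+e_j\in[-\frac12,\frac32]$. So it varies by at most $2D$ over the successors of any pair. The centered target is
\[
Y-\E[Y]=\xi+\gamma C_k(X',U),\qquad\xi=R+\gamma V_k(S')-\E[R+\gamma V_k(S')],
\]
and $|\xi|\le1+2D\le\kappa/8$. Thus $|Y-\E[Y]|\le9\kappa/8$ and $\E|Y-\E[Y]|\le5\kappa/8$.

By \eqref{eq:mid}, projection changes the quantile function of $Y$ by at most $\epsilon$ in $L^1$. Since $\sum_m\psi_m=0$, we get $|e_{k+1}|\le\epsilon$. The centered projected atoms $q_m$ satisfy $|q_m|\le9\kappa/8+\epsilon$ and $\frac1M\sum_m|q_m|\le5\kappa/8+2\epsilon$. Lemma~\ref{lem:fold} applies to $C_{k+1}=q-\psi$ and completes the induction.

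The output policy is optimal for the $k$-step problem with rewards $r+e_k,\dots,r+e_1$. For every policy, the value in that problem is within $\epsilon H$ of the true $k$-step value. The loss is therefore at most $2\epsilon H+\gamma^kH$, which proves (a).

(b) Let the initial state pay nothing, and let its two actions lead to two absorbing states. The first absorbing state pays $\mathrm{Bernoulli}(2/5)$ rewards. The second pays the constant $\frac25-0.02\min\{1,1/\lambda\}$, and its fixed point is exact. For large $H$, the fixed point gives the first state a lower value than the second. This follows from Corollary~\ref{cor:bias}(b) if $\lambda>0$, and from the explicit fixed point in Section~\ref{sec:ex} if $\lambda=0$. For large $k$, the output therefore chooses the second state and loses $0.02\min\{1,1/\lambda\}\gamma H$.

(c) Use the same transitions. One absorbing state pays $0$, and the other pays $\mathrm{Bernoulli}(1/(4M))$ rewards. When all rewards are zero, each $F_Y$ takes values in the multiples of $1/M$. The rare reward changes $F_Y$ by at most $1/(4M)$, so it changes no quantile at a level $\tau_m$. By induction, the iterates do not depend on which state pays. For one of the two choices, the output goes to the state that pays nothing and loses $\gamma H/(4M)$.
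\qed
\end{proof}

\end{document}
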